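\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{A Short Proof of the Oracle Properties for Penalized Multi-center Competing Risks Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable selection for transplant registries has to allow for a competing risk and for correlation within centers. To this end, \citet{fu} penalized the stratified and the marginal proportional subdistribution hazard (PSH) models, and showed that the estimators are root-$n$ consistent, sparse, and asymptotically normal. We give one short proof of their three theorems, starting from the same facts about the unpenalized likelihood. The objective function is maximized over a ball centered at the one-step oracle estimator. A single first-order inequality, valid also on the boundary of the ball, gives both sparsity and the limiting distribution. The usual preliminary proof of a convergence rate is not needed. For the adaptive LASSO, SCAD, and MCP, we further show that the conclusions hold for the global maximizer.
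\end{abstract}

\section{Introduction}

A kidney recipient who dies while the graft is still working can never be seen to lose the graft. Studies of graft failure must therefore treat death as a competing risk. They also pool patients from many transplant centers, and outcomes within a center tend to be correlated. Both features matter when risk factors are selected from a registry.

\citet{finegray} introduced the PSH model for regression with competing risks. \citet{zhou11} allowed each center its own baseline hazard, and \citet{zhou12} developed a marginal version for clustered data. \citet{fu} penalized these two models. Their main result is the oracle property, which they prove separately for a few large strata, for many small strata, and for the marginal model.

Several routes to the oracle property are known. \citet{fanli01,fanli02}, whom \citet{fu} follow, first obtain a rate by bounding the objective function on a large sphere about the true parameter. They then deduce sparsity from the sign of a derivative, and normality from the score equation. \citet{fanlv}, \citet{bradic}, and \citet{gauss} allow a growing dimension. They solve the problem on the true submodel, bound the error of that solution, and check that it solves the full problem. \citet{zou} combines a limit theorem for minimizers of convex processes with a separate argument for sparsity. \citet{umezu} carry the convexity method over to nonconvex penalties, at the price of an additional proof of tightness.

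In this paper we remove the preliminary rate argument, without assuming a convex penalty. We write down the linear approximation that the estimator ought to have and maximize over a ball around it. At a maximizer, no coordinate can profitably be moved toward the center. This fact alone makes the unimportant coefficients vanish and forces the others to the center.

The ingredients have earlier sources. Centering a ball at the optimum of a quadratic approximation is the device of \citet{pollard} and \citet{hjort}, and \citet{umezu} use a center of the same form as ours. \citet{johnson} use the one-step estimator on the true submodel as an approximate root of a penalized estimating equation. The comparison of the score with the slope of the penalty at zero is from \citet{fanli01}. Our contribution is to combine them through a coordinatewise inequality that can be applied before the maximizer is known to be interior.

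Section~\ref{sec2} defines the estimators. Section~\ref{sec3} states and proves the theorem and applies it to specific penalties. Section~\ref{sec4} is a discussion. Two appendices comment on the hypotheses.

\section{Penalized Estimators for Multi-center Competing Risks Data}
\label{sec2}

\subsection{Notation}

Center $k=1,\dots,K$ contributes $n_k$ patients, and $n=\sum_k n_k$. Patient $i$ of center $k$ has failure time $T_{ki}$, cause $\epsilon_{ki}\in\{1,2\}$, censoring time $C_{ki}$, and covariates $Z_{ki}\in\mathbb R^d$, with $d$ fixed. Time is restricted to $[0,\tau]$. Put
\begin{gather*}
X_{ki}=T_{ki}\wedge C_{ki},\qquad
\Delta_{ki}=I(T_{ki}\le C_{ki}\wedge\tau,\ \epsilon_{ki}=1),\\
Y_{ki}(t)=1-I(T_{ki}<t,\ \epsilon_{ki}=1),\qquad
\hat w_{ki}(t)=I(C_{ki}\ge T_{ki}\wedge t)\frac{\hat G(t)}{\hat G(X_{ki}\wedge t)},
\end{gather*}
where $\hat G$ is the Kaplan--Meier estimator of the censoring survival function. The true parameter $\beta_0$ has its $s$ nonzero entries first. Subscripts $1$ and $2$ on vectors and matrices refer to the blocks of the first $s$ and the last $d-s$ coordinates, and a subscript $j$ refers to a single coordinate.

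\subsection{Penalized Stratified PSH Model}

The subdistribution hazard of cause 1 in center $k$ is $\lambda_{1k0}(t)\exp(\beta_0^TZ_{ki})$. The log-partial likelihood is
\begin{equation}
\label{lik}
l(\beta)=\sum_{k=1}^K\sum_{i=1}^{n_k}\Delta_{ki}\Big\{\beta^TZ_{ki}-\log\sum_{i'=1}^{n_k}\hat w_{ki'}(X_{ki})Y_{ki'}(X_{ki})e^{\beta^TZ_{ki'}}\Big\}.
\end{equation}
Under regular stratification, $K$ is fixed, $n_k\to\infty$, $n_k/n\to\pi_k$, and $\hat G$ is computed within each center. Under high stratification, the center sizes stay bounded, $K\to\infty$, $n/K\to\bar n$, and $\hat G$ is computed from all patients. In both cases the objective function is
\begin{equation}
\label{obj}
Q(\beta)=l(\beta)-m\sum_{j=1}^d p_j(|\beta_j|),
\end{equation}
with $m=n$. Each penalty $p_j$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. It may depend on $m$ and on the data.

\subsection{Penalized Marginal PSH Model}

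Here the marginal subdistribution hazard is $\lambda_{10}(t)\exp(\beta_0^TZ_{ki})$ for every patient, and $K\to\infty$. The sum inside the logarithm in \eqref{lik} runs over all $n$ patients, and $\hat G$ is pooled. The objective function is \eqref{obj} with $m=K$.

\section{Large Sample Properties of the Penalized PSH Models}
\label{sec3}

In all three settings, write
\[
U(\beta)=\nabla l(\beta),\qquad W=m^{-1/2}U(\beta_0),\qquad J(\beta)=-m^{-1}\nabla^2l(\beta).
\]
Like \citet{fu}, we work under the regularity conditions of the unpenalized theory. Their summary of these conditions (A1--A3 and B1--B3 in their paper) is as follows.
\begin{enumerate}
\item[A1.] The baseline subdistribution hazards are integrable on $[0,\tau]$.
\item[A2.] Centers are independent. They are identically distributed in the marginal model, and patients are i.i.d.\ within centers under regular stratification.
\item[A3.] The limiting information matrices are positive definite. Under regular stratification, the averages
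\[
S^{(q)}(\beta,t)=n_k^{-1}\sum_i I(C_{ki}\ge t)Y_{ki}(t)Z_{ki}^{\otimes q}e^{\beta^TZ_{ki}},\qquad q=0,1,2,
\]
converge in probability, uniformly for $t\le\tau$ and $\beta$ near $\beta_0$. In the marginal model the same holds with $K^{-1}\sum_{k,i}$ in place of $n_k^{-1}\sum_i$. There the limits are bounded and continuous in $\beta$ uniformly in $t$, and the limit for $q=0$ is bounded away from zero.
\end{enumerate}
The proof uses the model only through two facts from that theory, neither of which involves a penalty.
\begin{enumerate}
\item[(L1)] $W\to N(0,\Sigma)$ in distribution.
\item[(L2)] For a positive definite matrix $\Omega$ and every sequence $\delta_m\to0$,
\[
\sup_{\|\beta-\beta_0\|\le\delta_m}\|J(\beta)-\Omega\|=o_p(1).
\]
\end{enumerate}
The sources and the matrices are listed below.
\begin{center}
\small
\begin{tabular}{lcccl}
\hline
Setting & $m$ & $\Omega$ & $\Sigma$ & Source\\
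\hline
Regularly stratified & $n$ & $\sum_k\pi_k\Omega_k$ & $\sum_k\pi_k\Sigma_k$ & \citet{finegray}\\
Highly stratified & $n$ & $\mathcal I/\bar n$ & $\Sigma_h/\bar n$ & \citet{zhou11}\\
Marginal & $K$ & $\Omega^M$ & $\Sigma^M$ & \citet{zhou12}\\
\hline
\end{tabular}
\end{center}
Here $\Omega_k$ and $\Sigma_k$ are the limiting information and score covariance per patient in center $k$, and the first row is obtained by summing over the independent centers. The pairs $(\mathcal I,\Sigma_h)$ and $(\Omega^M,\Sigma^M)$ are the corresponding limits per center. \citet{fu} rely on (L1) and (L2) in each of their three proofs. Appendix~\ref{appA} shows that the uniformity in (L2) is elementary.

For the penalty, define
\begin{gather*}
\bb=\big(p_j'(|\beta_{0j}|)\sgn(\beta_{0j})\big)_{j\le s},\qquad
P=\operatorname{diag}\{p_j''(|\beta_{0j}|)\}_{j\le s},\\
a_m=\max_{j\le s}|p_j'(|\beta_{0j}|)|,\qquad
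b_m(C)=\max_{j\le s}\ \sup_{|t-|\beta_{0j}||\le Cm^{-1/2}}|p_j''(t)|.
\end{gather*}
We require the following for every fixed $C>0$.
\begin{enumerate}
\item[A4.] $a_m=O_p(m^{-1/2})$ and $b_m(C)=o_p(1)$.
\item[A5.] For $j>s$, $m^{1/2}\inf_{0<t\le Cm^{-1/2}}p_j'(t)\to\infty$ in probability.
\end{enumerate}
These are Conditions A4--A5 and B4--B5 of \citet{fu}; see Appendix~\ref{appB}. Their stratified versions of A5 have $n_k^{1/2}$ or $\bar nK^{1/2}$ in place of $n^{1/2}$, and either version implies ours.

\begin{thm}
\label{main}
Consider any of the three settings, or any other in which (L1) and (L2) hold. Under Conditions A4 and A5, as $m\to\infty$:
\begin{enumerate}
\item[(a)] There is an estimator $\tilde\beta$ that is a local maximizer of $Q$ with probability tending to one and satisfies $\|\tilde\beta-\beta_0\|=O_p(m^{-1/2})$.
\item[(b)] Every such estimator has the oracle properties:
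\begin{enumerate}
\item[(i)] (Sparsity) $\Pr(\tilde\beta_2=0)\to1$.
\item[(ii)] (Asymptotic normality) In distribution,
\begin{equation}
\label{normal}
m^{1/2}(\Omega_{11}+P)\{\tilde\beta_1-\beta_{01}+(\Omega_{11}+P)^{-1}\bb\}\to N(0,\Sigma_{11}).
\end{equation}
\end{enumerate}
\end{enumerate}
\end{thm}

The three rows of the table give Theorems 1, 2, and 3 of \citet{fu}. In their Theorem 1 the statistic is written as
\[
n^{1/2}\sum_k\pi_k(\Omega_{k,11}+P)\{\tilde\beta_1-\beta_{01}+(\Omega_{k,11}+P)^{-1}\bb\},
\]
which equals the left side of \eqref{normal} because $\sum_k\pi_k=1$.

\subsection{Proof of Theorem 1}
\label{secproof}

Write $\beta=\beta_0+m^{-1/2}u$ and $F(u)=Q(\beta)$, and let $c>0$ be the smallest eigenvalue of $\Omega$. On this scale, define the one-step oracle estimator $v$ and a ball around it by
\[
v_1=\Omega_{11}^{-1}(W_1-m^{1/2}\bb),\qquad v_2=0,\qquad D=\{u:\|u-v\|\le R\},
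\]
where the radius may be random and $1\le R=O_p(1)$.

By (L1) and A4, $v=O_p(1)$. Thus $D$ lies in a fixed ball $\{\|u\|\le C\}$ with probability arbitrarily close to one, and (L2), A4, and A5 apply uniformly on $D$. In particular,
\[
m^{-1/2}U(\beta)=W-\int_0^1J(\beta_0+tm^{-1/2}u)\,u\,dt=W-\Omega u+o_p(1).
\]
When $\beta_j\ne0$, the penalty contributes $-m^{1/2}p_j'(|\beta_j|)\sgn(\beta_j)$ to $\partial_jF$. For $j\le s$ and large $m$, $\beta_j$ has the sign of $\beta_{0j}$, so by the mean value theorem this contribution is within $Cb_m(C)$ of its value at $u=0$. Hence, uniformly on $D$,
\begin{align}
(\partial_jF(u))_{j\le s}&=-\Omega_{11}(u_1-v_1)-\Omega_{12}u_2+o_p(1),\label{active}\\
\sgn(u_j)\,\partial_jF(u)&=O_p(1)-m^{1/2}p_j'(|\beta_j|)\xrightarrow{p}-\infty\qquad(j>s,\ u_j\ne0).\label{inactive}
\end{align}

Let $u$ be any local maximizer of the restriction of $F$ to $D$, possibly on the boundary. Moving $u_j$ toward $v_j$ keeps the point in $D$, so a small move of this kind cannot increase $F$. That is,
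\begin{equation}
\label{key}
(u_j-v_j)\,\partial_jF(u)\ge0\qquad\text{whenever }u_j\ne v_j.
\end{equation}
For $j>s$ we have $v_j=0$, and \eqref{key} contradicts \eqref{inactive} unless $u_j=0$. With $u_2=0$, summing \eqref{key} over $j\le s$ and using \eqref{active} gives
\[
c\|u_1-v_1\|^2\le(u_1-v_1)^T\Omega_{11}(u_1-v_1)\le o_p(1)\,\|u_1-v_1\|.
\]
Therefore, with probability tending to one and uniformly over all such $u$,
\begin{equation}
\label{center}
u_2=0,\qquad u_1=v_1+o_p(1).
\end{equation}

\paragraph{Part (a).} Take $R=1$, and let $u$ maximize the continuous function $F$ on the compact set $D$, breaking ties lexicographically. By \eqref{center}, $u$ is interior to $D$ with probability tending to one. It then corresponds to a local maximizer of $Q$. Also $\|u\|\le\|v\|+1=O_p(1)$.

\paragraph{Part (b).} Given $\tilde\beta$, put $u=m^{1/2}(\tilde\beta-\beta_0)$ and take $R=1+\|u-v\|=O_p(1)$. Then \eqref{center} applies, and its first half is (i). Since $P=o_p(1)$, the left side of \eqref{normal} is
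\[
(\Omega_{11}+P)u_1+m^{1/2}\bb=\Omega_{11}v_1+m^{1/2}\bb+o_p(1)=W_1+o_p(1),
\]
and (ii) follows from (L1). \qed

\subsection{Oracle Properties of Specific Penalties}
\label{secpen}

Let $p_j(0)=0$, and let $\lambda=\lambda_m$ be the tuning parameter.
\begin{enumerate}
\item[(a)] The adaptive LASSO \citep{zou} has $p_j'(t)=\lambda/|\hat\beta_j|$, where $\hat\beta$ is the unpenalized estimator, which is root-$m$ consistent. (If $\hat\beta_j=0$, that coordinate is held at zero.) Suppose $m^{1/2}\lambda\to0$ and $m\lambda\to\infty$. Then $m^{1/2}a_m=o_p(1)$ and $b_m(C)=0$. For $j>s$, $m^{1/2}p_j'=m\lambda/|m^{1/2}\hat\beta_j|\to\infty$ in probability.
\item[(b)] SCAD \citep{fanli01} has $p_j'(t)=\min\{\lambda,(\alpha\lambda-t)_+/(\alpha-1)\}$ with $\alpha>2$. MCP \citep{zhang} has $p_j'(t)=(\lambda-t/\gamma)_+$ with $\gamma>1$. Suppose $\lambda\to0$ and $m^{1/2}\lambda\to\infty$. Both penalties are constant beyond a fixed multiple of $\lambda$, so $a_m=b_m(C)=0$ for large $m$. Both satisfy $p_j'(t)\ge\lambda-t$, so the quantity in A5 is at least $m^{1/2}\lambda-C$.
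\end{enumerate}
Thus A4 and A5 hold for all three penalties. The arguments of \citet{fu}, like Theorem~\ref{main}, concern local maximizers. For these penalties, concavity of $l$ extends the result to the global maximizer. Results of this type for least squares are given by \citet{zhangzhang}.

\begin{cor}
\label{global}
For the adaptive LASSO, SCAD, and MCP tuned as above, $Q$ has a global maximizer with probability tending to one. Any global maximizer $\tilde\beta$ is root-$m$ consistent, satisfies $\Pr(\tilde\beta_2=0)\to1$, and has
\[
m^{1/2}(\tilde\beta_1-\beta_{01})\to N(0,\Omega_{11}^{-1}\Sigma_{11}\Omega_{11}^{-1})\quad\text{in distribution.}
\]
\end{cor}

\begin{proof}
Put $r=\|\beta-\beta_0\|$ and $\delta=\lambda^{1/2}+m^{-1/4}\to0$. The function $l$ is concave, because the logarithm of a weighted sum of exponentials is convex. By (L2), with probability tending to one the eigenvalues of $J(\beta)$ exceed $c/2$ for $r\le\delta$. Integrating twice along the ray from $\beta_0$ then gives, for all $\beta$,
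\begin{equation}
\label{ray}
m^{-1}\{l(\beta)-l(\beta_0)\}\le r\big\{m^{-1/2}\|W\|-\tfrac c4\min(r,\delta)\big\}.
\end{equation}
In passing from $\beta_0$ to $\beta$, the terms of $\sum_jp_j(|\beta_j|)$ with $j>s$ cannot decrease. For the adaptive LASSO, the other terms decrease by at most $s^{1/2}a_mr$ in total. For SCAD and MCP, they are bounded by $O(\lambda^2)$ and, for large $m$, are constant on $r\le\delta$. So every $\beta$ with $Q(\beta)\ge Q(\beta_0)$ satisfies
\[
\tfrac c4\min(r,\delta)\le m^{-1/2}\|W\|+s^{1/2}a_m+O(\lambda^2/\delta)\,I(r>\delta).
\]
The right side is $o_p(\delta)$. This excludes $r>\delta$ and leaves $r=O_p(m^{-1/2})$, uniformly over such $\beta$. The closed set $\{Q\ge Q(\beta_0)\}$ is therefore compact, so global maximizers exist and are root-$m$ consistent. Now apply Theorem~\ref{main}(b), with $P=0$ and $m^{1/2}\bb=o_p(1)$.
\end{proof}

\section{Discussion}
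\label{sec4}

Section~\ref{secproof} replaces the nine arguments of \citet{fu}, three for each setting. The saving comes partly from treating the settings together, but the proof is also simpler within each one. It uses one expansion of the score and the inequality \eqref{key}. It has no preliminary rate bound, no expansion of the objective function, no compensator or limiting likelihood, no reduced optimization problem, and no limit theorem for maximizers. Since \eqref{key} varies one coordinate at a time, part (b) also holds for root-$m$ consistent points that are only coordinatewise local maximizers, such as fixed points of exact coordinate ascent.

The center effect and the estimated censoring weights enter only through (L1) and (L2). As in the original work, the unpenalized theory is cited, and it supplies the definition of $\Sigma$. The dimension and the true parameter are fixed throughout. With a growing dimension, the center $v$ need not be bounded in probability, and quantitative versions of these two facts would be required.

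\appendix

\section{Uniform Convergence of the Information}
\label{appA}

We show how (L2) follows from the convergence $J(\beta_0)\to\Omega$ at a single point. For an observed failure $e$ from cause 1, let $E_{e,\beta}$ denote the average over its risk set with weights proportional to $\hat wY\exp(\beta^TZ)$. Up to sign, each third derivative of $l$ is a sum over $e$ of third central moments of $Z$ under these weights. Each first derivative of an entry of $J$ is therefore bounded in absolute value by
\[
M(\beta)=8m^{-1}\sum_eE_{e,\beta}\|Z\|^3.
\]
If $M=O_p(1)$ uniformly near $\beta_0$, then $\|J(\beta)-J(\beta_0)\|\le O_p(1)\|\beta-\beta_0\|$ there, and (L2) follows. There are $O_p(m)$ failures, so this is immediate for bounded covariates.

Unbounded covariates can also be handled. Under high stratification, $M\le8(\max_kn_k)\,n^{-1}\sum_{k,i}\|Z_{ki}\|^3$, so bounded third moments suffice. In the other two settings A2 and A3 suffice, provided that, as usual, follow-up reaches $\tau$ with positive probability. Indeed $\hat wY\le1$, with equality when $X\ge\tau$. Hence, for $\|\beta-\beta_0\|\le\eta$,
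\[
E_{e,\beta}\|Z\|^3\le\frac{\sum\|Z\|^3\exp(\beta_0^TZ+\eta\|Z\|)}{\sum I(X\ge\tau)\exp(\beta_0^TZ-\eta\|Z\|)},
\]
where the sums run over the center or the whole sample, respectively. Divide both sums by $n_k$ or $K$. The denominator stays away from zero by the law of large numbers. The numerator is at most a constant times $\sum_{\sigma\in\{-1,1\}^d}S^{(0)}(\beta_0+2\eta\sigma,0)$, which is $O_p(1)$ for small $\eta$ by A3.

\section{Relation to the Original Statements}
\label{appB}

Three points in the statements of \citet{fu} need interpretation. In each case we adopt the reading that their proofs use.

\paragraph{The maximizer.} They define the estimator as an argmax and prove the existence of a local maximizer. Conditions A4 and A5 alone cannot give more. To see this, let $s\ge1$, let the covariates be bounded, and take $p_j$ to be $m$ times the SCAD penalty with $\lambda=m^{-1/4}$. Both conditions hold, yet $Q(\beta)-Q(0)\le O_p(m)-m^{3/2}$ on a small fixed ball about $\beta_0$. The global maximizer is thus inconsistent. Corollary~\ref{global} gives the global statement for the three penalties to which they apply their theorems.

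\paragraph{The curvature of the penalty.} They use $a_n$, $b_n$, $\bb$, and $P$ without definitions, following \citet{fanli02}. Their Taylor expansions treat $p_j''$ as $p_j''(|\beta_{0j}|)+o_p(1)$ within $O(m^{-1/2})$ of $|\beta_{0j}|$, and the supremum in $b_m(C)$ records this. A condition at the point $|\beta_{0j}|$ alone would not suffice. Let $\Sigma_{11}$ be nonsingular and, for one $j\le s$, add $m^{-3/2}\psi\{m(t-|\beta_{0j}|)\}$ to the SCAD penalty, where $\psi$ is smooth, odd, and compactly supported with $\psi'(0)=1$. This leaves $P=0$ but makes $m^{1/2}\bb$ a unit vector. The SCAD estimator avoids the altered interval with probability tending to one. It therefore remains a local maximizer, and it violates \eqref{normal}.

\paragraph{Condition B5.} Their Theorem 3 lists only B1--B4, but its proof of sparsity invokes B5, which is our A5. The zero penalty shows that this condition cannot be dropped from part (b). Part (a) alone holds without it when $p_j\ge p_j(0)$, by the argument of \citet{fanli01}. Indeed, \eqref{ray} with $\delta=m^{-1/4}$ and A4 give
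\[
Q(\beta)-Q(\beta_0)\le C\{\|W\|+(sm)^{1/2}a_m\}-C^2\{c/4-b_m(C)/2\}
\]
on the sphere $r=Cm^{-1/2}$. For large $C$ this is negative with probability arbitrarily close to one, so the sphere encloses a local maximizer.

\end{document}
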